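# Computational limits of error bounds for Gaussian processes with gradient information

Claude

*Autonomous unpublished manuscript*

## Abstract

Savvides, Luu and Puolamäki (2024) bound the posterior loss of a regressor simultaneously for all Gaussian processes (GPs) whose kernel is translation-invariant and has bounded signal variance and gradient covariance. We ask how close any polynomial-time bound can come to the true worst case over this class. For the posterior variance with $n$ training points, the best ratio is $\Theta(\log n)$, unless 3SAT has a randomised algorithm running in time $N^{O(\log\log N)}$. Every constant ratio is NP-hard. For the full posterior loss with bounded labels and unit variances, ratio $O(n)$ is attainable, while ratio $n^{1-\varepsilon}$ would imply $\mathrm{NP}\subseteq\mathrm{BPP}$. In both cases, bounds that use the training locations only through their distances to the test point are essentially optimal. The difficulty for the variance comes from translation invariance: without that assumption, a constant ratio is easy.

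## 1 INTRODUCTION

A GP prior assigns an expected loss to any prediction at any test point. This loss depends on the kernel, which the user rarely knows. Savvides et al. (2024) therefore ask the user only for upper bounds on the signal variance and the gradient covariance. They then bound the loss for every translation-invariant kernel consistent with these two quantities.

Their bounds are fast because they discard most of the geometry. The variance bound uses one training point, and the bias bound pays for the norm of the whole label vector. Neither looks at the positions of the training points relative to each other. One might expect a more expensive method, such as a convex relaxation over spectral measures, to do much better.

We show that, in the worst case, it cannot. Under standard complexity assumptions, a polynomial-time variance bound must sometimes be too large by a factor of order $\log n$, and a polynomial-time loss bound by a factor of almost $n$. Distance-based bounds already achieve these ratios.

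The variance result is the main contribution, and its proof has two obstacles. First, the gradient constraint is a matrix inequality. To use it fully, a reduction has to know the covariance of a whole distribution of hidden frequencies, without knowing any of the frequencies. Second, a tight result needs a gap of order $G$ from only $e^{O(G)}$ training points. We resolve the first with secret sharing, and the second with a signed prediction rule supported on vectors of odd integers.

Sect. 2 reviews earlier work. Sect. 3 states the problem and the results, Sect. 4 discusses their scope, and Sect. 5 concludes. Appendix A contains the remaining proofs.

## 2 RELATED WORK

For a known kernel, bounding the posterior variance with nearby training points is a standard technique (Williams and Vivarelli, 2000; Lederer et al., 2019). Capone et al. (2022) allow unknown hyperparameters within a known family. The closest work is Savvides et al. (2024), whose kernel class we adopt. They do not compare their multi-point bounds with the supremum over the class.

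Minimax interpolation of stationary processes under a gradient constraint has been solved on infinite regular grids (Golubev and Krymova, 2013; Zaytsev and Burnaev, 2017). Stephenson et al. (2022) numerically optimise posterior quantities over stationary kernels near a given one. They point out that their method can detect non-robustness but cannot certify robustness. We know of no earlier hardness result for the worst-case variance or loss studied here.

Our proofs borrow several ideas.

- Reductions that separate coordinate vectors from vectors of small $\ell_4$ norm are due to Guruswami et al. (2016) and Briët et al. (2017). Those reductions provide one witness vector, whereas we need a distribution with a known covariance.
- Our secret sharing follows zero-knowledge proofs (Dwork et al., 1992) and private circuits (Ishai et al., 2003).
- Amplifying a gap in an operator norm by tensor powers appears in Bhaskara and Vijayaraghavan (2011).
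- The bias result uses random sums of parity equations, in the spirit of Håstad and Venkatesh (2004).

## 3 THEORY

### 3.1 Definitions and setting

We observe $y_i=f(x_i)+\epsilon_i$ at $x_1,\dots,x_n\in\mathbb R^p$, with independent Gaussian noise of variance $\sigma^2>0$. We translate the test point to the origin and write $\hat f$ for the regressor's prediction there. Logarithms are natural, and $\|x\|_A^2=x^\top Ax$.

The function $f$ is a centred GP with kernel $\kappa(x-x')$. Let $K_{ij}=\kappa(x_i-x_j)$ and $k_i=\kappa(x_i)$. The posterior variance, bias and loss are

$$\mathcal V_\kappa=\kappa(0)-k^\top(K+\sigma^2I)^{-1}k,\qquad \mathcal B_\kappa=\hat f-k^\top(K+\sigma^2I)^{-1}y,\qquad L_\kappa=\sigma^2+\mathcal V_\kappa+\mathcal B_\kappa^2 .$$

Given $\tilde\sigma_0>0$ and $\tilde C\succeq0$, let $\mathbb F$ be the class of twice continuously differentiable, positive semi-definite $\kappa$ with $\kappa(0)\le\tilde\sigma_0^2$ and gradient covariance $-\mathrm{Hess}\,\kappa(0)\preceq\tilde C$. By Bochner's theorem, these are the functions $\kappa(x)=\int e^{\mathrm i\omega^\top x}d\mu(\omega)$ with $\mu$ a symmetric non-negative measure satisfying

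$$\mu(\mathbb R^p)\le\tilde\sigma_0^2,\qquad \int\omega\omega^\top d\mu(\omega)\preceq\tilde C .$$

The smallest bounds valid for the whole class are

$$\mathcal V^*=\sup_{\kappa\in\mathbb F}\mathcal V_\kappa,\qquad L^*=\sup_{\kappa\in\mathbb F}L_\kappa .$$

A *variance bound with ratio $\rho$* is an algorithm whose output lies in $[\mathcal V^*,\rho\mathcal V^*]$. A *loss bound with ratio $\rho$* is defined likewise. Inputs are rational, and the dimension $p$ is part of the input. An input is *normalised* if $\tilde\sigma_0=1$ and $\tilde C=I$.

**Problem 1.** *Determine the smallest ratios, as functions of $n$, that variance bounds and loss bounds can achieve in polynomial time.*

### 3.2 Posterior variance

We use three lemmas. The first is the usual description of the posterior variance as the error of the best linear predictor.

**Lemma 1.** *If $\kappa$ has spectral measure $\mu$, then*

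$$\mathcal V_\kappa=\min_{w\in\mathbb R^n}\int\Big|1-\sum_iw_ie^{\mathrm i\omega^\top x_i}\Big|^2d\mu(\omega)+\sigma^2\|w\|_2^2 .$$

*In particular, $\mathcal V_\kappa$ is concave in $\kappa$.*

*Proof.* The objective equals $\kappa(0)-2w^\top k+w^\top(K+\sigma^2I)w$, whose minimum is $\mathcal V_\kappa$. For fixed $w$ it is affine in $\kappa$. □

The second lemma encodes a formula in a family of linear maps. Either some random vector of bounded covariance is sent to a coordinate vector by every map, or the images of every vector have small $\ell_4$ norm on average. The proof is in Appendix A.2.

**Lemma 2.** *There is an absolute constant $\theta\in(0,1)$ with the following property. Given a 3SAT formula of size $N$ and an integer $r\ge1$, one can compute in time $N^{O(r)}$ rational matrices $Q_1,\dots,Q_M\in\mathbb R^{R\times p}$, with $R=2^{28r}$, such that:*

1. *If the formula is satisfiable, there is a finitely supported random vector $\omega$ with $E[\omega\omega^\top]\preceq I$ for which every $Q_v\omega$ is always a standard basis vector.*
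2. *Otherwise, there is $A\succeq0$ with $\operatorname{tr}A=1$ such that, for all $\omega\in\mathbb R^p$,*

$$\frac1M\sum_v\|Q_v\omega\|_2\le\|\omega\|_A,\qquad \frac1M\sum_v\|Q_v\omega\|_4\le2\theta^r\|\omega\|_A .$$

The third lemma gives a prediction rule that uses only points with odd coordinates. It is accurate at frequencies of small $\ell_4$ norm, up to Euclidean length of order $\sqrt G$. The proof is in Appendix A.3.

**Lemma 3.** *Fix $a>0$. Let $G$ be a sufficiently large integer, $R\le G^a$ and $J=G\cdot100^G$. A randomised algorithm running in time $e^{O(G)}$ outputs $\xi_1,\dots,\xi_J\in(2\mathbb Z+1)^R$ and $\gamma\in\mathbb R^J$ with $\|\gamma\|_2^2\le1/G$ such that, with probability at least $0.99$,*

$$\Big|1-\sum_j\gamma_je^{\mathrm iu^\top\xi_j}\Big|\le4\|u\|_4+\frac{2\|u\|_2}{\sqrt G}\qquad\text{for all }u\in\mathbb R^R. \tag{1}$$

Our main result follows by composing the two constructions.

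**Theorem 1.** *Fix a rational $\sigma\in(0,1]$. The following hold even for normalised inputs with $\|x_i\|_2\ge1$ for all $i$.*

1. *For every constant $\rho$, computing a variance bound with ratio $\rho$ is NP-hard.*
2. *There is an absolute constant $c>0$ such that a polynomial-time variance bound with ratio $c\log n$, for all large $n$, would give a bounded-error randomised algorithm for 3SAT running in time $N^{O(\log\log N)}$.*

*Proof.* Let $G$ be large, and let $r$ be the least integer with $8\theta^r\le G^{-1/2}$. Then $r=O(\log G)$, so $R\le G^a$ for an absolute constant $a$. Apply Lemmas 2 and 3, and take the $n=MJ$ training points

$$x_{v,j}=Q_v^\top\xi_j .$$

Suppose that the formula is satisfiable. With $\omega$ from Lemma 2, define

$$\kappa(x)=\pi^{-2}\big(1+E\cos(\pi\omega^\top x)\big).$$

Its signal variance is $2/\pi^2$ and its gradient covariance is $E[\omega\omega^\top]\preceq I$, so $\kappa\in\mathbb F$. The number $\omega^\top x_{v,j}=(Q_v\omega)^\top\xi_j$ is a coordinate of $\xi_j$, hence odd. Thus $\kappa$ vanishes at every training point, and

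$$\mathcal V^*\ge2/\pi^2>1/5 .$$

Moreover, $\|x_{v,j}\|_2^2\ge E(\omega^\top x_{v,j})^2\ge1$.

Suppose instead that the formula is unsatisfiable and that (1) holds. Put $w_{v,j}=\gamma_j/M$. For every $\omega$,

$$\Big|1-\sum_{v,j}w_{v,j}e^{\mathrm i\omega^\top x_{v,j}}\Big|\le\frac1M\sum_v\Big(4\|Q_v\omega\|_4+\frac{2\|Q_v\omega\|_2}{\sqrt G}\Big)\le\frac{3\|\omega\|_A}{\sqrt G}.$$

Every kernel in $\mathbb F$ has $\int\|\omega\|_A^2\,d\mu\le\operatorname{tr}A=1$. Since $\sigma^2\|w\|_2^2\le1/G$, Lemma 1 gives

$$\mathcal V^*\le10/G .$$

A variance bound with ratio below $G/50$ therefore decides satisfiability. We reject if some training point has norm below $1$, and otherwise accept exactly when the bound is at least $1/5$.

For item 1, take a large constant $G>50\rho$. A successful output of Lemma 3 is then a fixed finite object, which can be built into the reduction. The reduction is deterministic and runs in polynomial time.

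For item 2, take $G=\lceil\log N\log\log N\rceil$. Then $N^{O(r)}=e^{O(G)}$, so the whole procedure takes time $e^{O(G)}=N^{O(\log\log N)}$. Also $\log n\le c'G$ for an absolute constant $c'$, and any $c<1/(50c')$ suffices. □

An elementary estimate shows that the order $\log n$ in Theorem 1 cannot be raised. Let $d_1\le\dots\le d_n$ be the sorted distances $\|x_i\|_{\tilde C}$, and put

$$\Lambda=\min\Big\{\tilde\sigma_0^2,\ \min_{1\le j\le n}\Big(d_j^2+\frac{\sigma^2}{j}\Big)\Big\}.$$

For comparison, let $\mathcal V^{\rm all}$ be the largest posterior variance when translation invariance is dropped. That is, the supremum is over all twice continuously differentiable kernels with $E[f(x)^2]\le\tilde\sigma_0^2$ and $E[\nabla f(x)\nabla f(x)^\top]\preceq\tilde C$ at every $x$.

**Proposition 1.** *For every input,*

$$\frac{\Lambda}{44\lceil3\log(2n)\rceil}\le\mathcal V^*\le\Lambda,\qquad \frac{\Lambda}{10}\le\mathcal V^{\rm all}\le\Lambda .$$

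The proof is in Appendix A.4. Under the complexity assumption of Theorem 1, we obtain three consequences.

- The best polynomial-time ratio for the variance is $\Theta(\log n)$.
- The one-neighbour bound of Savvides et al. (2024, Theorem 3) is at most $\min\{\tilde\sigma_0^2,d_1^2+\sigma^2\}$, which is at most $2\Lambda$ when $\sigma\le d_1$. The inputs in Theorem 1 satisfy this condition. In this regime, their bound has the optimal ratio up to a constant.
- Translation invariance causes the hardness, since $\Lambda$ has ratio $10$ without it.

### 3.3 Squared bias

Consider normalised inputs with $\sigma=1$ and $|y_i|\le1$. Theorem 5 of Savvides et al. (2024) gives $|\mathcal B_\kappa|\le|\hat f|+\tfrac32(\sqrt n+1)$. The zero kernel shows that $L^*\ge1+\hat f^2$, so their loss bound has ratio $O(n)$. The factor $n$ comes from $\|y\|_2^2$, which they note can be very conservative. Almost none of it can be removed efficiently.

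**Theorem 2.** *Fix $\varepsilon\in(0,1)$, and consider normalised inputs with $\sigma=1$, $\hat f=0$ and $y_i\in\{-1,1\}$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm distinguishes*

$$\sup_{\kappa\in\mathbb F}\mathcal B_\kappa^2\le1\qquad\text{from}\qquad\sup_{\kappa\in\mathbb F}\mathcal B_\kappa^2\ge3n^{1-\varepsilon}.$$

*In the first case $L^*\le3$, and in the second $L^*>3n^{1-\varepsilon}$. Hence, under the same assumption, no polynomial-time loss bound has ratio $n^{1-\varepsilon}$.*

The proof is in Appendix A.5. Its training points come in close pairs with opposite labels. A nearly satisfying assignment to a system of parity equations gives a cosine wave that vanishes at the centre of every pair and whose slopes correlate with the labels. Its fitted amplitude is then large. If no good assignment exists, no frequency correlates strongly with the labels.

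## 4 DISCUSSION & FUTURE WORK

**Non-negative kernels.** Savvides et al. (2024) suggest sharper bounds for kernels with $\kappa\ge0$. The kernels giving the lower bounds on $\mathcal V^*$ in Theorem 1 and Proposition 1 are non-negative. The threshold for that subclass is therefore also $\Theta(\log n)$.

**Scope.** The results are asymptotic and concern worst-case inputs of growing dimension. They leave room for better bounds in low dimensions or for structured designs. The labels in Theorem 2 are adversarial, so it does not apply to guarantees that hold with high probability over labels drawn from the prior.

**Complexity assumptions.** We do not know whether ratio $c\log n$ is NP-hard under polynomial-time reductions. The superpolynomial running time comes only from the tensor power in Lemma 2. The best constant $c$ is also open.

## 5 CONCLUSION

We determined how tight an efficient error bound can be when a translation-invariant kernel is known only through bounds on its signal variance and gradient covariance. Under standard complexity assumptions, the optimal ratio is $\Theta(\log n)$ for the posterior variance and almost linear in $n$ for the posterior loss. Substantially better guarantees require further assumptions on the kernel or the data.

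## A PROOFS

### A.1 Auxiliary results

**Lemma 4** (Håstad, 2001)**.** *There are polynomial-time reductions from 3SAT to each of the following gap problems.*

1. *Given clauses with three distinct variables each, distinguish satisfiable instances from those in which every assignment violates at least $1/9$ of the clauses.*
2. *For any fixed $\tau\in(0,1/4)$, given linear equations over $\mathbb Z_2$ with three variables each, distinguish instances in which a fraction $1-\tau$ can be satisfied from those in which at most a fraction $1/2+\tau$ can.*

The next estimate is the usual covering argument for random Fourier features (Rahimi and Recht, 2007).

**Lemma 5.** *Let $(\xi,s)\in\mathbb Z^d\times\{-1,1\}$ be random with $\|\xi\|_1\le D$, where $D\ge1$. Take $m\ge2$ independent copies and put*

$$\Delta(u)=\frac1m\sum_js_je^{\mathrm iu^\top\xi_j}-E\big[se^{\mathrm iu^\top\xi}\big].$$

*With probability at least $1-1/m$, we have $\sup_u|\Delta(u)|\le c_1\sqrt{d\log(Dm)/m}$, where $c_1$ is absolute.*

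*Proof.* The function $\Delta$ is $2\pi$-periodic in each coordinate and $2D$-Lipschitz for $\|\cdot\|_\infty$. Its supremum is therefore within $2/m$ of its maximum on a grid of at most $(8Dm)^d$ points. Hoeffding's inequality for the real and imaginary parts gives $P(|\Delta(u)|>t)\le4e^{-mt^2/4}$ at each point. Take a union bound. □

### A.2 Proof of Lemma 2

**Step 1: constraints with known pairwise marginals.** Apply Lemma 4(1). Replace each variable $z_i\in\mathbb Z_2$ by three *shares*, with $z_i=z_{i,1}+z_{i,2}+z_{i,3}$.

Consider a clause that is violated exactly when $z_{i_l}=b_l$ for $l=1,2,3$. Give it its own complete graph on the 27 vertices $t\in\{1,2,3\}^3$, with a new variable $e_{tt'}\in\mathbb Z_2$ on each edge. At each vertex impose

$$\sum_{t'\ne t}e_{tt'}=\prod_{l=1}^3(z_{i_l,t_l}+b_l+1). \tag{2}$$

On a connected graph, prescribed vertex sums over $\mathbb Z_2$ can be realised by edge values if and only if they add up to zero. The number of realisations is then independent of the prescribed sums. The right-hand sides of (2) add up to $\prod_l(z_{i_l}+b_l+1)$. Hence the 27 constraints can be satisfied by a choice of edge values exactly when the clause is satisfied.

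Each constraint $v$ involves a set $I_v$ of 29 variables and has a set $\mathcal A_v$ of $2^{28}$ satisfying assignments. If the original formula is unsatisfiable, every assignment violates at least $1/243$ of the constraints.

If it is satisfiable, fix a satisfying $z$. Choose the shares uniformly subject to their sums, and then the edge values uniformly subject to (2). Call the resulting assignment $Z$. We claim that

> for all $v,v'$, the restriction of $Z$ to $I_v\cup I_{v'}$ is uniform on the assignments satisfying $v$ and $v'$.

Two constraints involve at most two shares of any $z_i$, so the shares involved are uniform. Now condition on all shares. The edge values of different clauses are independent. Within a clause, fix values on the edges that meet the one or two chosen vertices, subject to the constraints there. What remains is a system of prescribed vertex sums on a complete graph with at least 25 vertices, and these sums add up to zero. So every such choice has the same number of completions. Finally, the number of such choices does not depend on the shares, because each chosen vertex has an edge not meeting the other. This proves the claim.

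**Step 2: a Fourier operator.** Let $\Omega$ be the family of all sets contained in some $I_v$, and write $\chi_S(a)=(-1)^{\sum_{j\in S}a_j}$.

For a tuple $v=(v_1,\dots,v_r)$ of constraints, let $E_{S|v}$ denote the average over tuples $S=(S_1,\dots,S_r)$ with $S_l\subseteq I_{v_l}$. Let $E_v$ denote the average over all $M$ tuples $v$. For $h:\Omega^r\to\mathbb R$, put $\|h\|_{L_q}^q=E_vE_{S|v}|h(S)|^q$, and define $h_v\in\mathbb R^R$ by

$$h_v(a)=E_{S|v}\Big[h(S)\prod_{l=1}^r\chi_{S_l}(a_l)\Big],\qquad a\in\mathcal A_{v_1}\times\dots\times\mathcal A_{v_r}.$$

The characters are orthonormal as functions of $S$, so

$$\|h_v\|_2^2\le E_{S|v}h^2,\qquad\|h_v\|_\infty\le E_{S|v}|h|. \tag{3}$$

**Step 3: contraction in $L_4$.** In this step and the next, assume that the formula is unsatisfiable. We show that, for an absolute constant $\eta\in(0,1)$,

$$E_v\|h_v\|_4^4\le(1-\eta)^r\|h\|_{L_4}^4. \tag{4}$$

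First let $r=1$, and put $H_v=E_{S|v}h^4$. Then

$$\|h_v\|_4^4\le\|h_v\|_2^4\le(E_{S|v}h^2)^2\le H_v .$$

If $H_v=1$, equality throughout forces $h(S)=\pm\chi_S(a)$ on the subsets of $I_v$, for one $a\in\mathcal A_v$ and one fixed sign. In that case $h(\emptyset)^4=1$ and $h(\emptyset)h(\{j\})=(-1)^{a_j}$.

Define an assignment by giving variable $j$ the value $0$ if $h(\emptyset)h(\{j\})\ge0$, and $1$ otherwise. Call $v$ *bad* if this assignment violates $v$ or if $H_v\ge2h(\emptyset)^4$.

Let $v$ be bad with $H_v>0$, and let $g$ be the restriction of $h/H_v^{1/4}$ to the subsets of $I_v$. Then $E_{S|v}g^4=1$, and at least one of the following holds:

- $g(\emptyset)^4\le1/2$;
- some $a\notin\mathcal A_v$ has $(-1)^{a_j}g(\emptyset)g(\{j\})\ge0$ for all $j\in I_v$.

These conditions define a compact set that contains no equality case. Up to renaming variables, there are only finitely many possible sets $\mathcal A_v$. Hence there is an absolute $\eta_0\in(0,1)$ with $\|h_v\|_4^4\le(1-\eta_0)H_v$ for every bad $v$.

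Put $W=E_v[H_v\mathbf 1_{v\text{ bad}}]$. At least $1/243$ of the constraints are bad, and always $H_v\ge2^{-29}h(\emptyset)^4$. Thus $h(\emptyset)^4\le243\cdot2^{29}W$, and

$$E_vH_v\le2h(\emptyset)^4+W\le(1+243\cdot2^{30})W .$$

Since $E_v\|h_v\|_4^4\le E_vH_v-\eta_0W$, this proves (4) for $r=1$ with $\eta=\eta_0/(1+243\cdot2^{30})$.

For general $r$, the map $h\mapsto(h_v)_v$ is the $r$-fold tensor power of the map for $r=1$. Both sides of (4) are integrals of fourth powers against product measures. Applying the case $r=1$ to one coordinate at a time, with the others fixed, proves (4).

**Step 4: from $L_4$ to $L_2$.** Put $\theta=(1-\eta)^{1/12}$, and suppose $\|h\|_{L_2}=1$. Write $h=h'+h''$, where $h'$ keeps the values of modulus at most $\theta^{-2r}$. Then $\|h'\|_{L_4}\le\theta^{-r}$ and $\|h''\|_{L_1}\le\theta^{2r}$. By (3) and (4),

$$E_v\|h_v\|_\infty\le\big(E_v\|h'_v\|_4^4\big)^{1/4}+\|h''\|_{L_1}\le2\theta^{2r}.$$

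Also $E_v\|h_v\|_2\le1$ by (3). The inequality $\|u\|_4^2\le\|u\|_\infty\|u\|_2$, Cauchy–Schwarz and homogeneity now give, for every $h$,

$$E_v\|h_v\|_2\le\|h\|_{L_2},\qquad E_v\|h_v\|_4\le2\theta^r\|h\|_{L_2}. \tag{5}$$

**Step 5: the matrices.** For each $S\in\Omega$, fix a constraint $v(S)$ with $S\subseteq I_{v(S)}$. Let $\Gamma_{SS'}$ be the average of $\chi_S\chi_{S'}$ over the assignments to $I_{v(S)}\cup I_{v(S')}$ that satisfy both constraints. The matrix $\Gamma$ is symmetric, has unit diagonal, and is computable in polynomial time.

If the formula is satisfiable, Step 1 gives $\Gamma=E[\chi(Z)\chi(Z)^\top]\succeq0$, where $\chi(Z)=(\chi_S(Z))_{S\in\Omega}$. If $\Gamma$ is not positive semi-definite, the formula is unsatisfiable, and we replace $\Gamma$ by the identity.

We next factor $\Gamma=B^\top B$ with $B$ rational. Symmetric Gaussian elimination writes $\Gamma$ as a sum of terms $\lambda\ell\ell^\top$ with rational $\ell$ and rational $\lambda>0$. Each $\lambda=\alpha/\beta=\alpha\beta/\beta^2$ is a sum of polynomially many rational squares, by the base-4 expansion of $\alpha\beta$. This gives $B$ in polynomial time, and its columns $b_S$ are unit vectors.

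To a vector $\omega$ associate $h(S)=\omega^\top(b_{S_1}\otimes\dots\otimes b_{S_r})$, and define $Q_v\omega=h_v$. These matrices are computable in time $N^{O(r)}$.

We have $\|h\|_{L_2}=\|\omega\|_A$, where $A$ is an average of outer products of unit vectors and so has trace one. Hence (5) proves item 2.

In the satisfiable case, $\chi(Z)$ always lies in the range of $\Gamma$, which is the range of $B^\top$. Let $\omega_0=(B^\top)^+\chi(Z)$, where $+$ denotes the pseudoinverse. Then $B^\top\omega_0=\chi(Z)$ and $E[\omega_0\omega_0^\top]=BB^+\preceq I$.

Let $\omega$ be the tensor product of $r$ independent copies of $\omega_0$, built from assignments $Z^1,\dots,Z^r$. Then $E[\omega\omega^\top]\preceq I$ and $h(S)=\prod_l\chi_{S_l}(Z^l)$. By orthonormality, $h_v$ is the basis vector indexed by the restrictions of the $Z^l$ to the $I_{v_l}$. This proves item 1. □

### A.3 Proof of Lemma 3

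For $u\in\mathbb R^R$, put

$$s=\sum_{j=1}^R\sin^2u_j,\qquad c=\prod_{j=1}^R\cos u_j,\qquad\phi=\Big(1-\frac{s}{2GR}\Big)^R\in(0,1].$$

Here $c$ is the characteristic function of a uniform vector in $\{-1,1\}^R$. Likewise, $1-s/(2GR)$ is the characteristic function of a *step* that equals each of the vectors $\pm2e_j$ with probability $1/(8GR)$ and is zero otherwise.

For $0\le l<G$, let $\xi^{(l)}$ be a uniform sign vector plus $lR$ independent steps. It has odd coordinates, characteristic function $c\phi^l$, and $\|\xi^{(l)}\|_1\le2GR$.

We combine these distributions using the polynomial from the wavelet construction of Daubechies (1988):

$$P(t)=\sum_{j=0}^{G-1}\binom{G+j-1}{j}(1-t)^j=\sum_{l=0}^{G-1}\beta_lt^l .$$

Its coefficients satisfy $\sum_l|\beta_l|\le2^{G-1}\binom{2G-1}{G}\le8^G$.

For $t\in[0,1]$, the number $t^GP(t)$ is the probability of fewer than $G$ failures in $2G-1$ trials with success probability $t$. Markov's inequality gives $1-t^GP(t)\le2(1-t)$. Since $1-\phi\le s/(2G)$ and $s\le\|u\|_2^2$,

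$$0\le1-\phi^GP(\phi)\le\min\{1,s/G\}\le\|u\|_2/\sqrt G. \tag{6}$$

We next compare $c$ with $\phi^G$. Apply the AM–GM inequality to the numbers $1-\sin^2u_j$, padded with ones to $2GR$ factors. This gives $|c|\le\phi^G$ for every $u$.

If $\|u\|_4\le1/2$, all the cosines are positive. The inequality $\log(1-t)\ge-t-t^2$ on $[0,1/2]$ then gives $c\ge\exp(-s/2-\|u\|_4^4/2)$. As $\phi^G\le e^{-s/2}$, it follows that $|1-c/\phi^G|\le\|u\|_4^4/2$. If $\|u\|_4>1/2$, we use $|1-c/\phi^G|\le2$. In both cases $|1-c/\phi^G|\le4\|u\|_4$. Together with (6),

$$|1-cP(\phi)|\le\big(1-\phi^GP(\phi)\big)+\phi^GP(\phi)\,|1-c/\phi^G|\le\frac{\|u\|_2}{\sqrt G}+4\|u\|_4. \tag{7}$$

It remains to reduce the number of points. For each $l$, draw $m=100^G$ copies of $\xi^{(l)}$, and give each the weight $\beta_l/m$. The squared weights sum to at most $0.64^G\le1/G$.

Let $\Delta_l$ be the error of the $l$-th empirical characteristic function. By Lemma 5, with probability at least $1-G/m\ge0.99$, every $l$ satisfies

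$$\sup_u|\Delta_l(u)|\le c_110^{-G}\sqrt{R\log(2GRm)} .$$

Bernstein's inequality states that an exponential sum $F$ on $\mathbb R$ with frequencies in $[-\lambda,\lambda]$ has $\sup|F'|\le\lambda\sup|F|$. Apply it to $F(t)=\Delta_l(tu)$, for which $F(0)=0$ and we may take $\lambda=2GR\|u\|_2$. We obtain

$$\sum_l|\beta_l||\Delta_l(u)|\le2c_1\,0.8^G\,GR\sqrt{R\log(2GRm)}\;\|u\|_2 .$$

Since $R\le G^a$, this is at most $\|u\|_2/\sqrt G$ for large $G$. Adding it to (7) proves (1). □

### A.4 Proof of Proposition 1

**Upper bounds.** Integrating the gradient along a segment gives $E(f(x)-f(0))^2\le\|x\|_{\tilde C}^2$, with or without translation invariance. The average of the $j$ nearest labels therefore has mean squared error at most $d_j^2+\sigma^2/j$. Predicting zero has error at most $\tilde\sigma_0^2$. Hence $\mathcal V^*\le\mathcal V^{\rm all}\le\Lambda$.

**A common estimate.** Put $\ell^2=\Lambda/2$, and let $j$ be the number of points with $\|x_i\|_{\tilde C}<\ell$. If $j\ge1$, then $\Lambda\le\ell^2+\sigma^2/j$. Thus in every case $j/\sigma^2\le2/\Lambda$.

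Consider a prior with $E[f(0)^2]=s>0$, with $|k_i|\le s$ for all $i$, and with $k_i=0$ outside those $j$ points. Since $K\succeq kk^\top/s$, its posterior variance is at least

$$s-\frac{\|k\|_2^2}{\|k\|_2^2/s+\sigma^2}\ge\Big(\frac1s+\frac j{\sigma^2}\Big)^{-1}\ge\Big(\frac1s+\frac2\Lambda\Big)^{-1}. \tag{8}$$

**Without translation invariance.** Take the kernel $b(x)b(x')$ with $b(x)=\frac\ell2(1-\|x\|_{\tilde C}^2/\ell^2)_+^3$. It is admissible, because $b^2\le\tilde\sigma_0^2$ and $\nabla b\nabla b^\top\preceq\max_{0\le t\le1}9t(1-t)^4\,\tilde C\preceq\tilde C$. With $s=\Lambda/8$, estimate (8) gives $\mathcal V^{\rm all}\ge\Lambda/10$.

**With translation invariance.** We use a random projection, as in Johnson and Lindenstrauss (1984). Let $\psi$ be the kernel of Bohman (1960), the autocorrelation of $\sqrt2\cos(\pi t)\mathbf 1_{|t|\le1/2}$. It is non-negative, positive definite and twice continuously differentiable. It vanishes for $|t|\ge1$, and $\psi(0)=1$, $\psi''(0)=-\pi^2$.

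Put $q=\lceil3\log(2n)\rceil$ and $s=\ell^2/(\pi^2q)$. For independent $g_1,\dots,g_q\sim N(0,\tilde C)$, define

$$\kappa_g(x)=s\prod_{l=1}^q\psi(g_l^\top x/\ell).$$

The kernel $\kappa=E\kappa_g$ has signal variance $s\le\tilde\sigma_0^2$ and gradient covariance $\tilde C$, so $\kappa\in\mathbb F$.

If $\|x_i\|_{\tilde C}\ge\ell$, then $\kappa_g(x_i)\ne0$ with probability at most $0.69^q\le1/(2n)$. So (8) applies to $\kappa_g$ with probability at least $1/2$. By concavity,

$$\mathcal V^*\ge E\,\mathcal V_{\kappa_g}\ge\frac{\Lambda}{4\pi^2q+4}\ge\frac{\Lambda}{44q}.\qquad\square$$

### A.5 Proof of Theorem 2

Choose $\tau\in(0,1/4)$ with $1-2\tau\ge4^{-\varepsilon/8}$. Take an instance of Lemma 4(2) with $d$ variables, where we may assume that $d$ is large. Call it *good* if a fraction $1-\tau$ of its equations can be satisfied, and *poor* in the other case.

**Amplification.** Let $\Phi(c)$ be the average of $(-1)^bc_ic_jc_l$ over the equations $z_i+z_j+z_l=b$. At $c_i=(-1)^{z_i}$, it equals twice the satisfied fraction minus one. The polynomial $\Phi$ is odd and multilinear. For a poor instance we therefore have $|\Phi|\le1/2$ on $[-1,1]^d$.

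Let $m=4^t$ be the least power of four with $m\ge d^{8/\varepsilon}$. Draw $t$ equations independently, and let $s$ be the product of their signs $(-1)^b$. Let $\xi\in\mathbb Z^d$ be the sum of $\pm e_i$ over their $3t$ variable occurrences, with independent uniform signs. Then

$$E\big[se^{\mathrm iu^\top\xi}\big]=\Phi(\cos u_1,\dots,\cos u_d)^t .$$

Take $m$ independent copies $(\xi_j,s_j)$, and put $\Psi(u)=\frac1m\sum_js_je^{\mathrm iu^\top\xi_j}$. By Lemma 5, with probability at least $1-1/m$, the function $\Psi$ is uniformly within $O(\sqrt{d\log d/m})\le d/(4\sqrt m)$ of its mean. On this event:

- for a poor instance, $|\Psi(u)|\le d/(2\sqrt m)$ for all $u$;
- for a good instance, $\Psi(\pi z)\ge\frac12m^{-\varepsilon/8}$ for some $z\in\{0,1\}^d$.

**The data.** Put $\delta=1/(d\sqrt m)$. In dimension $p=d+1$, take the $n=2m$ points and labels

$$x_j^\pm=(6d\,\xi_j,\ 2\pm\delta),\qquad y_j^\pm=\mp s_j .$$

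For fixed $\varepsilon$, this takes polynomial time.

**Poor instances.** For every $\omega=(\omega',\omega_p)$,

$$\Big|\sum_iy_ie^{\mathrm i\omega^\top x_i}\Big|=2m\,|\sin(\delta\omega_p)|\,|\Psi(6d\,\omega')|\le|\omega_p| .$$

Every $\kappa\in\mathbb F$ thus has $y^\top Ky\le\int\omega_p^2\,d\mu\le1$. With $\alpha=(K+I)^{-1}y$, Cauchy–Schwarz gives

$$\mathcal B_\kappa^2=(k^\top\alpha)^2\le\kappa(0)\,\alpha^\top K\alpha\le y^\top Ky\le1 .$$

**Good instances.** Put $\omega=(\pi z/(6d),\pi/4)$. Then $\|\omega\|_2^2\le\pi^2/36+\pi^2/16<1$, so $\kappa(x)=\cos(\omega^\top x)$ lies in $\mathbb F$. Its kernel matrix is $K=kk^\top+gg^\top$, where $g_i=\sin(\omega^\top x_i)$. At $x_j^\pm$, the entries of these two vectors are

$$k_j^\pm=\mp(-1)^{z^\top\xi_j}\sin(\pi\delta/4),\qquad g_j^\pm=(-1)^{z^\top\xi_j}\cos(\pi\delta/4).$$

Hence $k\perp g$, and $k$ is an eigenvector of $K$ with eigenvalue $\|k\|_2^2\le2m\delta^2\le1$. Using $\sin(\pi\delta/4)\ge\delta/2$,

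$$|\mathcal B_\kappa|=\frac{k^\top y}{1+\|k\|_2^2}\ge m\sin(\pi\delta/4)\,\Psi(\pi z)\ge\frac{\sqrt m}{4d}\,m^{-\varepsilon/8}\ge\frac14m^{1/2-\varepsilon/4}.$$

For large $d$, this gives $\mathcal B_\kappa^2\ge3n^{1-\varepsilon}$. An algorithm separating the two cases would therefore decide 3SAT in randomised polynomial time with bounded error. □
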